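# Randomizing the Risk Criterion Makes Distributional Value Iteration Converge in Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributional value iteration finds the optimal expected return, but its return distributions can oscillate forever when several actions are optimal. Cho et al. (2023) proposed selecting actions by a randomly perturbed risk criterion, and proved that the expectations still converge if the perturbations are summable. In this paper, we show that the randomization also removes the oscillation. Consider Dirichlet perturbations of strength $\alpha_n\to0$ on $N_n$ quantile bins, drawn independently at each state. The full return distributions converge in law in every finite MDP if and only if $N_n\to\infty$ and $\gamma^{-n}\alpha_n/\sqrt{N_n}\to\infty$. The limit depends only on the MDP, and the averaged iterates converge almost surely to the return distribution of an optimal policy. For the expectations, we replace summability by sharp thresholds that allow non-vanishing perturbations, and we obtain the rate $O(\gamma^n)$.

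## 1 Introduction

Distributional reinforcement learning (DistRL) estimates the whole law of the return. For a fixed policy, its dynamic programming operator is a contraction. In control, the means converge but the distributions need not [3, 4]. Optimal actions can have different return laws, and a vanishing error in the means decides which of these laws is propagated.

Cho et al. [8] introduced the *perturbed distributional Bellman optimality operator* (PDBOO), which reweights the return distribution before choosing the greedy action. Their main theorem assumes uniformly bounded weights whose effect on the means is at most $\Delta_n$, with $\sum_n\Delta_n<\infty$. It concludes that the means converge to the optimal values, with a bound of order at least $\sum_{k\ge n}\Delta_k$. For their default schedule this is $n^{-0.001}$. A later analysis [16] needs only vanishing perturbations, and it also concerns only the means.

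In this paper, we prove that the distributions themselves converge. The difficulty is that the perturbation never becomes negligible among tied actions. However small it is, it keeps deciding between them, with probabilities that depend on the current iterate. These probabilities can vanish, and they are discontinuous where two actions have the same law. We show that the resulting process nevertheless forgets its initial condition in every finite MDP.

Our contributions are the following.

- We characterize the vanishing Dirichlet schedules under which the return distributions converge in law in every finite MDP (Theorem 3.3). No uniqueness of the optimal policy or regularity of the reward laws is assumed.
- We identify the limit (Theorem 3.4) and show that it is also reached with finitely many quantiles per iteration (Corollary 3.5).
- We show that the means converge at rate $\gamma^n$ if $\limsup\Delta_n<(1-\gamma)g/2$, where $g$ is the action gap. Randomization raises this threshold to $g/2$. Both thresholds are sharp (Theorem 3.2).

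## 2 Backgrounds & Related Works

### 2.1 Distributional RL

An MDP has finite state and action sets $\mathcal S,\mathcal A$, a discount $\gamma\in(0,1)$, and, for each $(s,a)$, a law for the reward and next state $(R,S')$ with $|R|\le R_{\max}$. Write $Q^*$ and $v^*$ for the optimal values and $\mathcal A^*(s)$ for the optimal actions. The *action gap* is

$$g=\min\{v^*(s)-Q^*(s,a): s\in\mathcal S,\ a\notin\mathcal A^*(s)\},\qquad \min\emptyset=\infty .$$

It is positive in every finite MDP, including those with ties.

Fix any $V\ge R_{\max}/(1-\gamma)$, and let $\mathscr P$ be the set of laws on $[-V,V]$. We identify a law with its quantile function in $L^2[0,1]$. Then $\|\mu-\mu'\|$ is the 2-Wasserstein distance, and $\mathbb E[\mu]=\int_0^1\mu(u)\,du$ is the mean. Sums and convex hulls always refer to quantile functions; mixtures are named explicitly.

The spaces $\mathcal X=\mathscr P^{\mathcal S}$ and $\mathcal Z=\mathscr P^{\mathcal S\times\mathcal A}$ are compact under $D$, the maximum of the coordinatewise distances. For $x\in\mathcal X$, let $Bx(s,a)$ be the law of $R+\gamma Y$, where $Y\sim x(S')$ given $(R,S')$. Coupling the transitions gives the standard bound

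$$D(Bx,By)\le\gamma D(x,y).\tag{1}$$

We write $\mathbf P$ and $\mathbf E$ for probability and expectation over the randomness of the algorithm.

### 2.2 Convergence in Distributional Control

Without perturbation, the iterates approach the *set* of return laws of nonstationary optimal policies [3]. They converge when the optimal policy is unique [4, Chapter 7]. With ties, even their second moments can fail to converge under every tie-breaking rule [7, Proposition 2].

Jhaveri et al. [12] obtain convergent iterates from an entropy-regularized operator, and recover an optimal return law as two temperatures tend to zero at different speeds. Their principle that the randomness of selection should dominate the error in the values also underlies our schedule condition. Their selection probabilities depend only on the means, while those of PDBOO depend on the evolving distributions.

### 2.3 Risk Perturbation in Distributional RL

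The algorithm PQR [8] draws Dirichlet weights on $N$ quantiles afresh for each update. Zhang et al. [16, Theorem 1] study synchronous updates with such weights, drawn independently for each next state. They bound the error in the means by $\gamma$ times the previous error, plus a perturbation term and a discretization term. We use a recursion of this kind in (4) below. On its own, it gives no rate faster than the decay of the perturbation.

## 3 Convergence under a Randomized Risk Criterion

### 3.1 The Perturbed Operator

A perturbation $\xi$ assigns a probability density $\xi_s$ on $[0,1]$ to each state. It gives action $a$ the score $\mathbb E_\xi[Z(s,a)]=\int_0^1\xi_s(u)Z(s,a)(u)\,du$. This is a perturbation in the sense of [8], namely the product density on $[0,1]^{\mathcal S}$. Starting from $Z^{(0)}\in\mathcal Z$, PDBOO computes

$$a_n(s)\in\operatorname*{argmax}_a\mathbb E_{\xi_n}[Z^{(n-1)}(s,a)],\qquad \nu_n(s)=Z^{(n-1)}(s,a_n(s)),\qquad Z^{(n)}=B\nu_n .\tag{2}$$

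Ties may be broken by any rule, possibly random or history-dependent. Let $\mathcal F_n$ be the history through iteration $n$. The perturbation gap and the error in the means are

$$d_n=\max_{s,a}\big|\mathbb E_{\xi_n}[Z^{(n-1)}(s,a)]-\mathbb E[Z^{(n-1)}(s,a)]\big|,\qquad e_n=\big\|\mathbb E[Z^{(n)}]-Q^*\big\|_\infty .$$

The ambiguity-set constraint of [8] is $d_n\le\Delta_n$ for a deterministic sequence $\Delta_n$.

**Definition 3.1 (Dirichlet perturbation).** Fix $\beta>0$, strengths $\alpha_n\in(0,1]$ and integers $N_n\ge1$. At iteration $n$, draw $w\sim\mathrm{Dir}(\beta,\dots,\beta)$ in $\mathbb R^{N_n}$ for each state, independently across states and of the past. On the $i$-th of $N_n$ equal bins of $[0,1]$, set

$$\xi_{n,s}=1+\alpha_n(N_nw_i-1).$$

The *noise level* is $\sigma_n=\alpha_n/\sqrt{\beta N_n}$.

These are the weights of PQR, with the number of bins allowed to vary. They satisfy $d_n\le2V\alpha_n$.

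### 3.2 Convergence of the Expectations

Call the perturbations *nondegenerate* if, for every $\epsilon>0$, there is $p>0$ with $\mathbf P(d_n\le\epsilon\mid\mathcal F_{n-1})\ge p$ for all $n$. Dirichlet perturbations with a fixed number of bins are nondegenerate even when $\alpha_n$ is constant, because $w$ can be arbitrarily close to uniform.

**Theorem 3.2 (Sharp thresholds).** *Let $d_n\le\Delta_n$ and $\bar\Delta=\limsup_n\Delta_n$.*

*(i) If $\bar\Delta<(1-\gamma)g/2$, then*

$$n_0=\max\Big(\{0\}\cup\Big\{n\ge1:\ 2\gamma^{n-1}e_0+2\sum_{k=1}^n\gamma^{n-k}\Delta_k\ge g\Big\}\Big)$$

*is finite. For $n>n_0$, all selected actions are optimal and $e_n\le\gamma^{n-n_0}e_{n_0}$.*

*(ii) If the perturbations are nondegenerate and $\bar\Delta<g/2$, the same conclusion holds with a random, almost surely finite $n_0$.*

*(iii) For every $\gamma$, replacing either threshold by a larger multiple of $g$ allows $e_n\not\to0$.*

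Parts (i) and (ii) use only the gap constraint and $|\mathbb E[Z^{(0)}]|\le V$. They therefore apply to all perturbations and initial laws allowed in [8]. In particular, (i) gives the convergence in Theorems 3.3 and 3.4 of [8] without summability or bounded weights, and at a geometric rate. Its proof adapts the usual action-gap argument [4].

### 3.3 Convergence of the Return Distributions

The iterate $Z^{(n)}$ is a random element of $\mathcal Z$. It *converges in law* if $\mathbf Ef(Z^{(n)})$ converges for every continuous $f:\mathcal Z\to\mathbb R$. Our main result is the following.

**Theorem 3.3 (Distributional convergence).** *Fix $\gamma$ and a Dirichlet schedule with $\alpha_n\to0$. For any tie-breaking rule, the following are equivalent.*

*(a) $Z^{(n)}$ converges in law for every finite MDP with discount $\gamma$ and every boundedly supported $Z^{(0)}$.*

*(b) $N_n\to\infty$ and $\gamma^{-n}\alpha_n/\sqrt{N_n}\to\infty$.*

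*Moreover, each MDP has a probability measure $\Lambda$ on $\mathcal X$ such that, under (b), every continuous $f:\mathcal Z\to\mathbb R$ satisfies*

$$\mathbf Ef(Z^{(n)})\to\int f(Bx)\,\Lambda(dx),\qquad \frac1n\sum_{k=1}^nf(Z^{(k)})\to\int f(Bx)\,\Lambda(dx)\quad\text{a.s.}\tag{3}$$

*The measure $\Lambda$ does not depend on $Z^{(0)}$, $\beta$, the schedule or the tie-breaking rule.*

The first condition in (b) lets the perturbation distinguish any two laws. The second makes it dominate the error in the means. Both hold for $N_n=n$ and the decay $\alpha_n=n^{-1.001}$ used in [8].

**Theorem 3.4 (The limit).** *Assume $\alpha_n\to0$ and (b).*

*(i) $\Lambda$-almost every $x$ is the vector of return laws of a deterministic, possibly nonstationary, optimal policy.*

*(ii) Almost surely, the equal-weight mixture of $Z^{(1)},\dots,Z^{(n)}$ converges in $D$ to a deterministic $\bar Z$, which is the return law of a randomized optimal policy. If $|\mathcal A^*(s)|\le2$ for all $s$, this policy can be taken to be uniform on $\mathcal A^*(s)$.*

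*(iii) The selected laws $\nu_n$ converge in probability if and only if all deterministic stationary optimal policies have the same return laws.*

By (iii), convergence in law cannot in general be strengthened to convergence in probability.

### 3.4 Practical Algorithm with Finitely Many Quantiles

An implementation stores finitely many atoms. Replace the last step of (2) by $Z^{(n)}=\Pi_{N_{n+1}}B\nu_n$, where $\Pi_N$ makes each quantile function constant on the $N$ bins. The *averaging projection* uses the mean over each bin. The *midpoint projection* of quantile DistRL [4] uses the value at its center.

**Corollary 3.5.** *The projected iterates satisfy (3), with the same $\Lambda$, in each of these cases:*

1. *the averaging projection, with $\alpha_n\to0$ and (b);*
2. *the midpoint projection, with $N_n=n$ and $\alpha_n=n^{-\eta}$ for $0<\eta<1/2$.*

The positive results are proved in Appendix A. The counterexamples are given next.

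## 4 Examples

Below, $\bot$ is an absorbing state with zero reward, and $\pm$ denotes a fair random sign. There are two actions, which behave identically except at the state $s$. Unspecified initial laws are the point mass at $0$.

### 4.1 The Thresholds Are Sharp

We prove Theorem 3.2(iii). Let $0<g\le\gamma/4$. Both thresholds are then below $\gamma/6$, so it suffices to treat a constant bound $\Delta\le\gamma/6$. List step functions by their values on the four quarters of $[0,1]$, and set

$$h_1=\gamma(-1,0,0,1),\qquad h_2=\tfrac12(-1,-1,1,1),\qquad \xi=1+(c,-c',c',-c),$$

where $c=2\Delta/\gamma$ and $c'=c+4\Delta\le1$. Then $\xi$ is a density, $\int\xi h_1=-\Delta$ and $\int\xi h_2=\Delta$.

**A fixed criterion.** At $s$, action $a$ pays $\pm\gamma/2$ and stays at $s$. Action $b$ pays $-g\pm1/2$ and moves to $\bot$. The action gap is $g$. Start from $Z(s,a)=-\gamma g+h_1$ and $Z(s,b)=-g+h_2$, and use $\xi$ at every iteration.

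The scores are $-\gamma g-\Delta$ and $-g+\Delta$. If $\Delta>(1-\gamma)g/2$, then $b$ is selected and the update returns the same $Z$. Thus $e_n=\gamma g$ for all $n$.

**A random criterion.** Change $a$ so that its reward has law $h_1$ and it moves to $\bot$. Add a state $s_0$ that moves to $s$ with zero reward. Start from $Z(s,a)=h_1$ and $Z(s,b)=-g+h_2$, and choose $\xi_n\in\{1,\xi\}$ by independent fair coins. These perturbations are nondegenerate, and $d_n\le\Delta$.

If $\Delta>g/2$, then $b$ is selected whenever $\xi_n=\xi$. Almost surely, $e_n=\gamma g$ infinitely often. ∎

### 4.2 Both Schedule Conditions Are Necessary

We prove that (a) implies (b) in Theorem 3.3. The two-cycle that makes the error in the means alternate is taken from [7].

Let $h(u)=\epsilon(2u-1)$, and let $\tilde h$ be its averaging projection on $N$ bins. We choose $\epsilon\in(0,1]$ and $N$ below. The MDP is as follows.

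- State $s_0$ moves to $s$ with zero reward.
- At $s$, action $a$ has reward law $h$ and moves to $t_0$. Action $b$ has reward law $\tilde h$ and moves to $\bot$.
- States $t_0,t_1$ move to each other with zero reward. Their initial laws are the point masses at $1$ and $-1$.

For $n\ge2$, the score of $a$ minus the score of $b$ is

$$(-1)^n\gamma^{n-1}+\sigma_nH_n,\qquad H_n=\sigma_n^{-1}\int(\xi_{n,s}-1)(h-\tilde h).$$

The function $h-\tilde h$ is odd about $1/2$, and the Dirichlet law is invariant under reversing coordinates. Hence $H_n$ is symmetric. So $p_n=\mathbf P(a_n(s)=a)$ is at least $1/2$ for even $n$ and at most $1/2$ for odd $n$, under any tie-breaking rule. Its only possible limit is $1/2$.

Suppose (b) fails. There are two cases.

- Some value is taken by $N_n$ infinitely often. Let $N$ be that value and $\epsilon=1$. At those times $H_n=0$, so $p_n\in\{0,1\}$.
- For some $C\ge1$, we have $\sigma_n\le C\gamma^{n-1}$ infinitely often. Let $N=1$ and $\epsilon=1/(2C)$. Lemma A.1 gives $\mathbf EH_n^2\le\epsilon^2$. At those times, Chebyshev's inequality gives $|p_n-1/2|\ge1/4$.

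In both cases $p_n$ has no limit. The variance of $Z^{(n)}(s_0,a)$ is a continuous function of $Z^{(n)}$, and its expectation is $\gamma^2\big(p_n\|h\|^2+(1-p_n)\|\tilde h\|^2\big)$. Since $\|\tilde h\|<\|h\|$, statement (a) fails. ∎

The first case includes fixed $N$ with summable $\alpha_n$. Thus the hypothesis of [8] does not by itself imply distributional convergence.

## 5 Related Works

Amortila et al. [1] study constant-step-size RL algorithms as Markov chains that converge in law. Our limiting chain is an iterated function system with place-dependent probabilities. The classical theorem of Barnsley et al. [2] requires these probabilities to be Dini continuous and bounded away from zero. Continuity and positivity alone do not ensure a unique invariant measure [5], and our probabilities have neither property.

Our proof follows the known scheme of combining local asymptotic coupling with an accessible point; see [10], and [13] for contraction from a negative Lyapunov exponent. The new work is in establishing both ingredients for every finite MDP. For accessibility, we use Jaquette's idea of moment-optimal policies [11] and the exponential-utility recursion of [9].

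## 6 Conclusions

A randomized risk criterion preserves the optimal values and the geometric rate of value iteration. With growing resolution, it also makes the return distributions converge in law to a limit determined by the MDP, and we have characterized the vanishing Dirichlet schedules that achieve this.

Like the theorem of [8], our results concern synchronous dynamic programming. We do not obtain a rate in Theorem 3.3, and we leave open the variant in which all states share one Dirichlet draw.

## A Proof

### A.1 Technical Lemmas

Let $G_s$, $s\in\mathcal S$, be independent white noises on $L^2[0,1]$. That is, $G_s(q)$ is centered Gaussian and linear in $q$, with $\mathbf E[G_s(q)G_s(q')]=\langle q,q'\rangle$. Define also

$$G_{n,s}(q)=\sigma_n^{-1}\int(\xi_{n,s}-1)q,$$

so that the score of a law $q$ at state $s$ is $\mathbb E[q]+\sigma_nG_{n,s}(q)$. The first lemma is a form of the central limit theorem for the Bayesian bootstrap [14].

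**Lemma A.1.** *We have $\mathbf EG_{n,s}(q)^2\le\|q\|^2$. If $N_n\to\infty$, then $G_{n,s}(q)$ converges in law to $G_s(q-\int q)$, jointly over all states and any finite family of bounded functions $q$.*

*Proof.* Write $N=N_n$, and let $c_i$ be the average of $q-\int q$ over bin $i$. Then $\sum_ic_i=0$ and $G_{n,s}(q)=\sqrt{\beta N}\sum_iw_ic_i$. Since $\mathrm{Cov}(w_i,w_j)=(\mathbf 1_{i=j}/N-1/N^2)/(\beta N+1)$,

$$\mathbf EG_{n,s}(q)^2=\frac{\beta N}{\beta N+1}\cdot\frac1N\sum_ic_i^2\le\|q\|^2 .$$

Write $w_i=\Gamma_i/\sum_j\Gamma_j$ with independent $\mathrm{Gamma}(\beta,1)$ variables. Then

$$G_{n,s}(q)=\frac{\beta N}{\sum_j\Gamma_j}\cdot\sum_i\frac{c_i(\Gamma_i-\beta)}{\sqrt{\beta N}} .$$

The first factor tends to $1$ in probability. The sum has variance $\frac1N\sum_ic_i^2\to\|q-\int q\|^2$, and the third absolute moments of its terms total $O(N^{-1/2})$. Lyapunov's theorem, the Cramér–Wold device and independence across states finish the proof. ∎

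**The limiting chain.** For $x\in\mathcal X$, define the random vector $F(x)\in\mathcal X$ by

$$F(x)(s)=Bx(s,a),\qquad a\in\operatorname*{argmax}_{a'\in\mathcal A^*(s)}G_s\big(Bx(s,a')\big).$$

Distinct laws have equal scores with probability zero, so $F(x)$ is almost surely well defined. Let $K(x,\cdot)$ be its law, which has finite support, and write $Kf(x)=\mathbf Ef(F(x))$.

**Lemma A.2.** *Suppose that, for every $s$, the law $y(s)$ is a vertex of the convex hull of $\{Bx(s,a):a\in\mathcal A^*(s)\}$. Then $K(x,\{y\})>0$.*

*Proof.* On the finite-dimensional span of these functions, $G_s$ is the inner product with a standard Gaussian vector. Each vertex is the unique maximizer for a nonempty open set of such vectors. The noises at different states are independent. ∎

Let $J=|\mathcal S||\mathcal A|^2$. Let $m(x)$ be the smallest *nonzero* value of $\|Bx(s,a)-Bx(s,b)\|$ over $s\in\mathcal S$ and $a,b\in\mathcal A^*(s)$, with $m(x)=\infty$ if there is none. The function $m$ is Borel and positive, though it need not be bounded away from zero.

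**Lemma A.3.** *Let $\delta=D(x,y)$, and compute $F(x)$ and $F(y)$ from the same noises. Then*

$$\mathbf E\sqrt{D(F(x),F(y))}\le\sqrt\delta\,\Big(\sqrt\gamma+2J\min\big\{1,\sqrt{\delta/m(x)}\big\}\Big).$$

*In particular, $K$ is Feller: it maps continuous functions to continuous functions.*

*Proof.* For $a,b\in\mathcal A^*(s)$, set

$$q=Bx(s,a)-Bx(s,b),\qquad q'=By(s,a)-By(s,b),\qquad t_{sab}=\|q\|.$$

If $a$ is selected for $x$ and $b$ for $y$, then the event $E_{sab}=\{G_s(q)\ge0\ge G_s(q')\}$ occurs. By (1), the two selected laws are then within $\gamma\delta+t_{sab}$. Therefore

$$\sqrt{D(F(x),F(y))}\le\sqrt{\gamma\delta}+\sum_{s,a,b}\sqrt{t_{sab}}\,\mathbf 1_{E_{sab}} .$$

Fix a term with $t=t_{sab}>0$. We have $\|q-q'\|\le2\delta$. If $t>2\delta$, the angle $\theta$ between $q$ and $q'$ is at most $\arcsin(2\delta/t)\le\pi\delta/t$, and $\mathbf P(E_{sab})=\theta/(2\pi)$. In every case, then, $\mathbf P(E_{sab})\le\min\{1,2\delta/t\}$. This gives

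$$\sqrt t\,\mathbf P(E_{sab})\le2\sqrt\delta\min\{1,\sqrt{\delta/t}\}.$$

Use $t\ge m(x)$ and sum over the at most $J$ terms. ∎

The next lemma gives one point that the chain can approach from everywhere. Only vertices can be selected, so we steer the chain with a strictly convex criterion.

**Lemma A.4.** *There is $x^\dagger\in\mathcal X$ such that, for every open $O\ni x^\dagger$, some $n$ satisfies $K^n(y,O)>0$ for all $y\in\mathcal X$.*

*Proof.* **Step 1: construction of $x^\dagger$.** Set $\mathcal A_0(s)=\mathcal A^*(s)$ and $M_0\equiv1$. For $k\ge1$, let $M_k$ solve

$$M_k(s)=\max_{a\in\mathcal A_{k-1}(s)}\ \sum_{j=0}^k\binom kj\gamma^j\,\mathbb E\big[R^{k-j}M_j(S')\mid s,a\big],$$

and let $\mathcal A_k(s)$ be the set of maximizers. The solution exists and is unique, because the right side is a $\gamma^k$-contraction in $M_k$. The sets $\mathcal A_k(s)$ are finite, nonempty and decreasing, so their intersection $\mathcal A_\infty(s)$ is nonempty.

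Let $x^\dagger$ be the vector of return laws of a deterministic stationary policy with actions in $\mathcal A_\infty(s)$. By induction on $k$, its $k$-th moments equal $M_k$, since both solve the same contracting linear equation. Moments determine laws on $[-V,V]$, so

$$Bx^\dagger(s,a)=x^\dagger(s)\qquad\text{for all }a\in\mathcal A_\infty(s).$$

For $\lambda>0$, define $C_\lambda(q)=\lambda^{-1}\log\int_0^1e^{\lambda q(u)}du$. If $a\in\mathcal A_{k-1}(s)\setminus\mathcal A_k(s)$, then $Bx^\dagger(s,a)$ has the same moments as $x^\dagger(s)$ below order $k$, and a smaller $k$-th moment. Expanding the exponential gives $\bar\lambda>0$ such that

$$C_\lambda(x^\dagger(s))-C_\lambda(Bx^\dagger(s,a))>0$$

for all $s$, all $a\in\mathcal A^*(s)\setminus\mathcal A_\infty(s)$ and all $\lambda\in(0,\bar\lambda]$. Call this difference the *deficit* of $(s,a)$ at $\lambda$.

**Step 2: a path of positive probability.** Fix $n$ and $y_0=y$, and put $\lambda_k=\bar\lambda\gamma^{n-k}$ for $0\le k\le n$. Define $y_k(s)=By_{k-1}(s,a)$, where $a\in\mathcal A^*(s)$ maximizes $C_{\lambda_k}(By_{k-1}(s,a))$.

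The map $q\mapsto\int e^{\lambda_kq}$ is strictly convex, so a maximizer over a finite set is a vertex of its convex hull. By Lemma A.2, $K^n(y,\{y_n\})>0$.

**Step 3: the path ends near $x^\dagger$.** The identity

$$C_\lambda(Bx(s,a))=\lambda^{-1}\log\mathbb E\big[\exp\big(\lambda R+\lambda\gamma\,C_{\gamma\lambda}(x(S'))\big)\mid s,a\big]$$

implies

$$|C_\lambda(Bx(s,a))-C_\lambda(Bx'(s,a))|\le\gamma\max_{s'}|C_{\gamma\lambda}(x(s'))-C_{\gamma\lambda}(x'(s'))| .$$

By Step 1, $C_{\lambda_k}(x^\dagger(s))=\max_{a\in\mathcal A^*(s)}C_{\lambda_k}(Bx^\dagger(s,a))$. Since $\lambda_{k-1}=\gamma\lambda_k$ and $|C_\lambda|\le V$ on $\mathscr P$, induction gives

$$\big|C_{\lambda_k}(By_{k-1}(s,a))-C_{\lambda_k}(Bx^\dagger(s,a))\big|\le2V\gamma^k\qquad(1\le k\le n).$$

Thus an action outside $\mathcal A_\infty(s)$ can be selected at step $k$ only if its deficit at $\lambda_k$ is at most $4V\gamma^k$.

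Choose $j\ge1$ such that $O$ contains the closed ball of radius $2V\gamma^j$ about $x^\dagger$. Let $\kappa>0$ be the smallest deficit at the parameters $\bar\lambda,\bar\lambda\gamma,\dots,\bar\lambda\gamma^{j-1}$, with $\kappa=\infty$ if there is none. Choose $n>j$ with $4V\gamma^{n-j}<\kappa$. This choice does not depend on $y$.

In the last $j$ steps, all selected actions lie in $\mathcal A_\infty(s)$. By (1), each of these steps satisfies $D(y_k,x^\dagger)\le\gamma D(y_{k-1},x^\dagger)$. Hence $D(y_n,x^\dagger)\le2V\gamma^j$ and $y_n\in O$. ∎

**Lemma A.5.** *$K$ has a unique invariant probability measure $\Lambda$, and $K^nf\to\int f\,d\Lambda$ uniformly for every continuous $f:\mathcal X\to\mathbb R$.*

*Proof.* **Step 1: a typical point.** Let $\mathcal C$ be the closure of the set of points that the chain reaches from $x^\dagger$ with positive probability. Every such point $z$ has $K(z,\mathcal C)=1$. By the Feller property and the portmanteau theorem, the same holds for all $z\in\mathcal C$. Since $\mathcal C$ is compact, the Krylov–Bogolyubov and Krein–Milman theorems give an ergodic invariant probability measure $\Lambda$ on $\mathcal C$.

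Set $c_r(z)=\sqrt\gamma+2J\min\{1,\sqrt{r/m(z)}\}$. Because $m>0$ everywhere, bounded convergence gives

$$\int\log c_r\,d\Lambda\to\tfrac12\log\gamma<0\qquad(r\downarrow0).$$

Fix $r>0$ for which the integral is negative. By Birkhoff's theorem, there is $x\in\mathcal C$ such that the chain $(X_n)$ started at $x$ satisfies

$$P_n:=\prod_{k<n}c_r(X_k)\to0\quad\text{a.s.}$$

Choose $L\ge1$ with $\mathbf P(\sup_nP_n>L)\le1/8$. Let $U$ be the open ball in $\mathcal X$ of radius $r/(64L^2)$ about $x$.

**Step 2: coupling inside $U$.** For $y\in U$, run a chain $(Y_n)$ from $y$ with the same noises as $(X_n)$. Put $\delta_n=D(X_n,Y_n)$ and $\tau=\inf\{n:\delta_n>r\}$. By Lemma A.3, $\sqrt{\delta_{n\wedge\tau}}/P_{n\wedge\tau}$ is a nonnegative supermartingale. By the maximal inequality, the probability that it ever exceeds $\sqrt r/L$ is at most $L\sqrt{\delta_0/r}\le1/8$.

So, with probability at least $3/4$, we have $\delta_{n\wedge\tau}\le rP_{n\wedge\tau}^2/L^2\le r$ for all $n$. On this event $\tau=\infty$ and $\delta_n\le rP_n^2$.

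Let $f$ be continuous, with modulus of continuity $\omega_f$ and oscillation $\operatorname{osc}f=\max f-\min f$. Then

$$\sup_{y\in U}|K^nf(y)-K^nf(x)|\le\tfrac14\operatorname{osc}f+\mathbf E\,\omega_f(rP_n^2).$$

The last term tends to zero by bounded convergence. Writing $\operatorname{osc}_U$ for the oscillation over $U$, we obtain $\limsup_n\operatorname{osc}_UK^nf\le\frac12\operatorname{osc}f$.

**Step 3: reaching $U$.** Since $x\in\mathcal C$, some $j$ has $K^j(x^\dagger,U)>0$. By the Feller property, each $K^i(\cdot,U)$ is lower semicontinuous. Hence $K^j(\cdot,U)$ is positive on a neighborhood of $x^\dagger$, and Lemma A.4 gives $\ell$ with $K^\ell(y,U)>0$ for all $y$. By compactness, $p:=\min_yK^\ell(y,U)>0$.

**Step 4: conclusion.** Each $K^\ell(y,\cdot)$ is a mixture that gives weight $p$ to a probability measure on $U$. Therefore

$$\operatorname{osc}K^{\ell+n}f\le p\operatorname{osc}_UK^nf+(1-p)\operatorname{osc}f .$$

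The sequence $\operatorname{osc}K^nf$ is nonincreasing. By Step 2, its limit $\zeta$ satisfies $\zeta\le(1-p/2)\operatorname{osc}f$. Apply this to the continuous function $K^if$, which has the same limit $\zeta$, and let $i\to\infty$. We get $\zeta\le(1-p/2)\zeta$, so $\zeta=0$.

Since $\int K^nf\,d\Lambda=\int f\,d\Lambda$, uniform convergence follows. Integrating it against any invariant probability measure proves uniqueness. ∎

The kernel $K$ is defined by the MDP alone. By uniqueness, enlarging $V$ does not change $\Lambda$.

### A.2 Proof of Theorem 3.2

For later use, allow each update to change the means by an additional error of at most $\varepsilon_n$. In (2), $\varepsilon_n=0$. Put

$$Q_n=\mathbb E[Z^{(n)}],\qquad u_n=\|(Q_n-Q^*)^+\|_\infty,\qquad l_n=\|(Q^*-Q_n)^+\|_\infty .$$

The selection rule gives

$$\max_aQ_{n-1}(s,a)-2d_n\le Q_{n-1}(s,a_n(s))\le\max_aQ_{n-1}(s,a).$$

Comparing with the Bellman optimality equation, we obtain

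$$u_n\le\gamma u_{n-1}+\varepsilon_n,\qquad l_n\le\gamma(l_{n-1}+2d_n)+\varepsilon_n,\tag{4}$$

and

$$v^*(s)-Q^*(s,a_n(s))\le u_{n-1}+l_{n-1}+2d_n.\tag{5}$$

If the right side of (5) is less than $g$, every $a_n(s)$ is optimal. In that case $|Q_{n-1}(s,a_n(s))-v^*(s)|\le e_{n-1}$, and so

$$e_n\le\gamma e_{n-1}+\varepsilon_n.\tag{6}$$

**(i)** By (4), the right side of (5) is at most $2\gamma^{n-1}e_0+2\sum_{k=1}^n\gamma^{n-k}\Delta_k$. The limit superior of this expression is at most $2\bar\Delta/(1-\gamma)<g$. Hence $n_0$ is finite, and (6) holds for every $n>n_0$.

**(ii)** Choose $\epsilon>0$ and $n_1$ such that $2\epsilon+2\Delta_n<g$ for all $n>n_1$. If $e_k\le\epsilon$ at some time $k\ge n_1$, then induction with (5) and (6) gives the conclusion with $n_0=k$.

We always have $e_n\le2V$. Choose $j\ge1$ with $2V\gamma^j\le\epsilon/2$. By (4), any $j$ consecutive iterations with $d_n\le(1-\gamma)\epsilon/4$ end with error at most $\epsilon$. By nondegeneracy, each block of $j$ iterations has this property with conditional probability at least $p^j$, for a fixed $p>0$. Almost surely, such a block occurs after time $n_1$.

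Part (iii) was proved in Section 4.1. ∎

### A.3 Proof of Theorem 3.3

Necessity was proved in Section 4.2. We prove sufficiency in a form that also covers projections.

**Proposition A.6.** *Let $N_n\to\infty$. Suppose $\nu_n$ is selected from $Z^{(n-1)}$ as in (2) by Dirichlet perturbations, and $Z^{(n)}\in\mathcal Z$ is $\mathcal F_n$-measurable. Suppose there are deterministic sequences $\rho_n\to0$ and $r_n=o(\sigma_{n+1})$ with*

$$D(Z^{(n)},B\nu_n)\le\rho_n,\qquad e_n\le r_n .$$

*Then, for every continuous $f:\mathcal X\to\mathbb R$, there are deterministic $\eta_n\to0$ such that*

$$\big|\mathbf E[f(\nu_{n+1})\mid\mathcal F_n]-Kf(\nu_n)\big|\le\eta_n.\tag{7}$$

*Moreover, $\nu_n$ converges in law to $\Lambda$, and (3) holds.*

*Proof.* **Step 1: one iteration.** For $z\in\mathcal Z$, consider all vectors in $\mathcal X$ that can be selected from $z$ under $\xi_{n+1}$ by resolving ties. Let $\phi_n^+(z)$ and $\phi_n^-(z)$ be the expected maximum and minimum of $f$ over these vectors. The conditional expectation in (7) lies between $\phi_n^-(Z^{(n)})$ and $\phi_n^+(Z^{(n)})$.

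It suffices to show that $\phi_n^\pm(z)-Kf(x)\to0$ uniformly over pairs with $D(z,Bx)\le\rho_n$ and $\|\mathbb E[z]-Q^*\|_\infty\le r_n$. Suppose this fails. By compactness, there is a subsequence of such pairs $(x_n,z_n)$ along which one of the two differences stays away from zero and $x_n\to x$. Then $z_n\to Bx$ and $\mathbb E[Bx]=Q^*$.

Subtract $v^*(s)$ from the scores at $s$ and divide by $\sigma_{n+1}$. This does not change the maximizers, and gives

$$\frac{\mathbb E[z_n(s,a)]-v^*(s)}{\sigma_{n+1}}+G_{n+1,s}\big(z_n(s,a)\big).$$

The first term tends to $0$ for optimal $a$. It tends to $-\infty$ for the other actions, because $\sigma_n\to0$.

By Lemma A.1, $G_{n+1,s}(z_n(s,a)-Bx(s,a))\to0$ in mean square. So the second terms converge jointly in law to $G_s(Bx(s,a)-Q^*(s,a))$. For optimal $a$, this equals $G_s(Bx(s,a))$ minus a quantity that does not depend on $a$.

By Skorokhod's representation theorem, we may take this convergence to be almost sure. Distinct laws $Bx(s,a)$ with $a\in\mathcal A^*(s)$ have distinct limiting scores almost surely. Hence, for large $n$, every maximizing action satisfies $Bx(s,a)=F(x)(s)$. Every selectable vector therefore tends to $F(x)$, and bounded convergence gives $\phi_n^\pm(z_n)\to Kf(x)$. Since $Kf(x_n)\to Kf(x)$, we have a contradiction. This proves (7).

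**Step 2: convergence in law.** Fix $j$. Applying (7) to the continuous functions $f,Kf,\dots,K^{j-1}f$ gives $\mathbf Ef(\nu_{n+j})-\mathbf EK^jf(\nu_n)\to0$. Thus

$$\limsup_n\Big|\mathbf Ef(\nu_n)-\int f\,d\Lambda\Big|\le\Big\|K^jf-\int f\,d\Lambda\Big\|_\infty .$$

By Lemma A.5, the right side tends to zero as $j\to\infty$.

**Step 3: time averages.** We use Breiman's argument [6]. The variables $f(\nu_{k+1})-\mathbf E[f(\nu_{k+1})\mid\mathcal F_k]$ are bounded martingale differences, so their averages tend to zero almost surely. With (7), this gives $\frac1n\sum_{k\le n}(f-Kf)(\nu_k)\to0$. Applying this to $f,\dots,K^{j-1}f$ and adding, we get

$$\frac1n\sum_{k\le n}(f-K^jf)(\nu_k)\to0\quad\text{a.s., for every }j.$$

Lemma A.5 now yields $\frac1n\sum_{k\le n}f(\nu_k)\to\int f\,d\Lambda$ almost surely.

Finally, let $f$ be continuous on $\mathcal Z$. Uniform continuity gives $f(Z^{(n)})-f(B\nu_n)\to0$ uniformly. Steps 2 and 3, applied to $f\circ B$, prove (3). ∎

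Now assume $\alpha_n\to0$ and (b). Theorem 3.2(i) with $\Delta_n=2V\alpha_n$ gives a deterministic $C$ with $e_n\le C\gamma^n$. By (b), $C\gamma^n=o(\sigma_{n+1})$. Proposition A.6 applies with $\rho_n=0$, and proves (3) and (a). ∎

### A.4 Proof of Theorem 3.4

**(i)** Let $(X_k)_{k\in\mathbb Z}$ be a stationary chain with kernel $K$ and marginal $\Lambda$. Let $\pi_k(s)$ be the first action in $\mathcal A^*(s)$ with $X_k(s)=BX_{k-1}(s,\pi_k(s))$. By (1), for every $j$, the vector $X_0$ is within $2V\gamma^j$ of the return laws of the policy $(\pi_0,\pi_{-1},\dots)$. The two are therefore equal. This policy uses only actions in $\mathcal A^*$, so it is optimal [15].

**(ii)** Let $\bar Z(s,a)$ be the mixture of $Bx(s,a)$ over $x\sim\Lambda$. Apply (3) to $f(Z)=\int_0^1\varphi(Z(s,a)(u))\,du$, for $\varphi$ in a countable dense subset of $C[-V,V]$. Almost surely, the mixtures of the iterates converge weakly to $\bar Z$. On a compact interval this is convergence in $D$.

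By the proof of (i), $\bar Z$ is the return law obtained by drawing $(\pi_0,\pi_{-1},\dots)$ in advance and following it after the first action.

If $|\mathcal A^*(s)|\le2$, Gaussian symmetry shows that $F(x)(s)$ is distributed as $Bx(s,a)$ with $a$ uniform on $\mathcal A^*(s)$. The map $B$ commutes with mixtures. By invariance, the mixture of $x\sim\Lambda$ solves the distributional Bellman equation of the uniform optimal policy, and that equation has a unique solution in $\mathcal X$.

**(iii)** Suppose all deterministic stationary optimal policies have return laws $x^*$. Then $Bx^*(s,a)=x^*(s)$ for every $a\in\mathcal A^*(s)$. For $n>n_0$, Theorem 3.2(i) and (1) give $D(\nu_{n+1},x^*)\le\gamma D(\nu_n,x^*)$. Hence $\nu_n\to x^*$.

Conversely, suppose $\nu_n$ converges in probability. For continuous $f$, expand the square and apply (7) to $f$ and $f^2$:

$$0=\lim_n\mathbf E\big(f(\nu_{n+1})-f(\nu_n)\big)^2=\iint\big(f(y)-f(x)\big)^2K(x,dy)\,\Lambda(dx).$$

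Taking a countable family of $f$ that separates points, we find $x$ with $K(x,\{x\})=1$. By Lemma A.2, $x(s)$ is the only vertex of the convex hull of $\{Bx(s,a):a\in\mathcal A^*(s)\}$. Hence $Bx(s,a)=x(s)$ for all optimal $a$. So $x$ is the vector of return laws of every deterministic stationary optimal policy. ∎

### A.5 Proof of Corollary 3.5

On each bin, either projection changes a quantile function by at most its oscillation on that bin. These oscillations sum to at most $2V$. The projection error is therefore at most $2V/N$ in $L^1$ and $2V/\sqrt N$ in $L^2$. We may take $\rho_n=2V/\sqrt{N_{n+1}}$ in Proposition A.6.

The averaging projection preserves means. Thus $\varepsilon_n=0$ in Section A.2, and $e_n=O(\gamma^n)=o(\sigma_{n+1})$.

For the midpoint projection, $\varepsilon_n=2V/(n+1)$. By (4), $u_n$ and $l_n$ are bounded by deterministic sequences that tend to zero. By (5), inequality (6) then holds after a deterministic time, so $e_n=O(1/n)$. Since $\sigma_n=\beta^{-1/2}n^{-\eta-1/2}$ and $\eta<1/2$, we again have $e_n=o(\sigma_{n+1})$.

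In both cases the bounds are deterministic, and Proposition A.6 gives (3). ∎
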